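# Preserving Fixed Statistics of a k-DPP with k + O(log(1/δ)/ε²) Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection makes determinantal point processes practical on high-dimensional features. For sets of $k$ out of $N$ items, Gillenwater, Kulesza, and Taskar showed that a Gaussian projection to $O(k^2(\log N+\log(1/\delta))/\epsilon^2)$ dimensions gives $L_1$ error $\epsilon$ with probability $1-\delta$. We show that for two basic uses of the model, $k$ enters the dimension only additively. First, with probability $1-\delta$, one Gaussian projection to $k+O(\log(2m/\delta)/\epsilon^2)$ dimensions preserves within $\epsilon$ the expectations of any $m$ statistics with values in $[0,1]$ that are fixed in advance. For a single statistic and small $\epsilon,\delta$, the excess over $k$ is optimal up to a constant factor. Second, with $k+p$ dimensions and $p\ge8$, the law of one sample, averaged over the projection, has worst-case $L_1$ error $\Theta(\sqrt{\min\{k,p\}}/p)$. The upper bounds hold for every real positive semidefinite kernel of rank at least $k$ and do not involve $N$.

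## 1 Introduction

Determinantal point processes (DPPs) are a standard model for choosing small, diverse sets from large collections. When items are described by word counts or similar features, the feature dimension can make inference too costly. Gillenwater, Kulesza, and Taskar (2012) met this obstacle when sampling sets of $k$ document threads, and removed it by projecting the features with a Gaussian matrix. Their Theorem 1 guarantees $L_1$ error $\epsilon$, with probability $1-\delta$, at dimension

$$d=O\!\left(\frac{k^2(\log N+\log(1/\delta))}{\epsilon^2}\right),\tag{1}$$

where $N$ is the number of possible threads.

At least $k$ dimensions are needed, since otherwise every $k$-set has volume zero. In this work we ask how many are needed *beyond* $k$. We find that the number can be independent of both $k$ and $N$. For a fixed statistic, $p$ extra dimensions give an error bound of the same form as $p$ independent samples from the true model.

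Guarantee (1) holds with high probability for all events at once, and this combination is impossible with an excess independent of $k$. Indeed, at our dimensions the projected model can be almost singular with respect to the true one (Section 6.1). Our results therefore cannot be obtained by sharpening an $L_1$ bound for a fixed projection. We instead keep each half of the guarantee separately, and study the law of the projection given the set it selects.

We contribute: (1) a high-probability bound for any $m$ fixed bounded statistics at dimension $k+O(\log(2m/\delta)/\epsilon^2)$; (2) an $L_1$ bound for the law of a sample, averaged over the projection, at dimension $k+O(\min\{1/\epsilon^2,\sqrt k/\epsilon\})$; and (3) lower bounds for Gaussian projections that match the second result, and match the first when $m=1$ and $\epsilon,\delta$ are small.

## 2 Related Work

Johnson and Lindenstrauss (1984) showed that random projections preserve distances, and Magen and Zouzias (2008) extended this to volumes. Deshpande and Rademacher (2010) used the extension to obtain $(1+\epsilon)$-approximate volume sampling, which is $k$-DPP sampling, in dimension $O(k^2\log N/\epsilon^2)$. Their result and (1) are the closest earlier work and the best published bounds we know of for this problem. Both preserve every $k$-volume, whereas we allow most volumes to be badly distorted.

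Other methods approximate the kernel in a data-dependent way (Affandi et al., 2013), or sample exactly after subsampling the items (Dereziński, 2019; Calandriello et al., 2020). They do not describe the effect of an oblivious projection of the features. Additive oversampling is familiar from randomized low-rank approximation (Halko et al., 2011), where the quantity controlled is a matrix norm. Here it is a probability under a distribution on sets.

Our proofs borrow several ideas. The spectral coordinates of Section 4 underlie the sampler of Kulesza and Taskar (2011). We use the spectral gap theorem of Anari et al. (2019), and Marton's (1986) device of proving concentration by conditioning on the bad event. Lemma 6 uses Lindeberg's replacement method. Its last step rests on the Pauli bound for one-particle density matrices (see Coleman, 1963) and resembles the coherent-state inequalities of Lieb and Solovej (2016). We prove that step but claim no novelty for it.

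## 3 Framework

Let $B$ be a real $D\times N$ matrix of rank at least $k\ge1$. In the threading application, column $i$ is the feature vector of thread $i$ multiplied by its quality. Let $G$ be a $d\times D$ matrix with independent $\mathcal N(0,1)$ entries, and write

$$d=k+p.$$

The true and projected models are the distributions on $k$-sets $Y\subseteq[N]$ given by

$$\mathcal P^k(Y)\propto\det(B_Y^\top B_Y),\qquad \tilde{\mathcal P}^k(Y)\propto\det(B_Y^\top G^\top GB_Y),$$

where a subscript selects columns. The scale of $G$ cancels, so this is the projected model of Gillenwater et al. (2012).

A *statistic* is a function $F$ from $k$-sets to $[0,1]$, such as the indicator of an event. We write $\mathcal P^kF$ and $\tilde{\mathcal P}^kF$ for its two expectations. Drawing $G$ and then $Y\sim\tilde{\mathcal P}^k$ produces a set with law

$$\mathcal Q^k(Y)=\mathbb E\,\tilde{\mathcal P}^k(Y).$$

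Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and projectors are orthogonal.

## 4 Determinantal point processes

### 4.1 Spectral coordinates

Take a thin singular value decomposition $B=U\Lambda^{1/2}V^\top$. Since $GU$ is again standard Gaussian, we may assume that $D$ is the rank of $B$, that $U=I$, and that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ is positive definite. If $D=k$ the two models coincide, so we assume $D>k$.

The letters $S,S'$ denote $k$-subsets of $[D]$. Let $\lambda_S=\prod_{j\in S}\lambda_j$, and let $e_k$ of a symmetric matrix be the $k$th elementary symmetric polynomial of its eigenvalues. Define

$$A=G\Lambda G^\top,\qquad Z=e_k(A)=\sum_S\lambda_S\det(G_S^\top G_S),$$

$$\mu_S=\frac{\lambda_S}{e_k(\Lambda)},\qquad \rho_{SS'}=\frac{\sqrt{\lambda_S\lambda_{S'}}\,\det(G_S^\top G_{S'})}{Z}.$$

Both $(\mu_S)$ and $(\rho_{SS})$ are probability vectors. Let $c_{YS}$ be the minor of $V$ with rows $Y$ and columns $S$. By Cauchy–Binet, the matrix $(c_{YS})$ has orthonormal columns, and

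$$\mathcal P^k(Y)=\sum_Sc_{YS}^2\,\mu_S,\qquad \tilde{\mathcal P}^k(Y)=\sum_{S,S'}c_{YS}c_{YS'}\,\rho_{SS'}.\tag{2}$$

For a statistic $F$, put $\Phi_{SS'}=\sum_YF(Y)c_{YS}c_{YS'}$. Then $0\preceq\Phi\preceq I$ and

$$\mathcal P^kF=\sum_S\Phi_{SS}\mu_S,\qquad \tilde{\mathcal P}^kF=\sum_{S,S'}\Phi_{SS'}\rho_{SS'}.\tag{3}$$

### 4.2 The projection given the selected set

Let $w_S=\mathbb E\rho_{SS}$. We write $\Pr_S$ and $\mathbb E_S$ for the law of $G$ reweighted by $\rho_{SS}$, so that $\mathbb E[\rho_{SS}X]=w_S\mathbb E_SX$. Let $g_1,\dots,g_D$ be the columns of $G$. For $J\subseteq[D]$, let $\Pi_J$ project onto the orthogonal complement of the columns of $G_J$.

For any positive semidefinite $d\times d$ matrix $H$, the gradient $\nabla e_k(H)$ has the same eigenvectors as $H$. Its $i$th eigenvalue is $e_{k-1}$ of the eigenvalues of $H$ with the $i$th omitted. Hence

$$0\preceq\nabla e_k(H)\preceq e_{k-1}(H)I,\qquad \operatorname{tr}\nabla e_k(H)=(p+1)e_{k-1}(H),\tag{4}$$

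$$0\preceq \nabla e_k(H)H\preceq e_k(H)I,\qquad \operatorname{tr}(\nabla e_k(H)H)=k\,e_k(H).\tag{5}$$

Fix $j$ and let $A_j=A-\lambda_jg_jg_j^\top$. Because $e_k$ is affine along rank-one directions,

$$Z=a+g_j^\top Mg_j,\qquad a=e_k(A_j),\quad M=\lambda_j\nabla e_k(A_j).\tag{6}$$

Here $a$ and $M$ do not depend on $g_j$. Since $D>k$, almost surely $a>0$ and $M\neq0$. Under $\Pr_S$, given all other columns, $g_j$ is therefore a standard Gaussian vector reweighted by

$$\frac1Z\quad\text{if }j\notin S,\qquad\qquad \frac{|\Pi_{S\setminus\{j\}}\,g_j|^2}{Z}\quad\text{if }j\in S.\tag{7}$$

## 5 Random projections

Our main result is the following.

**Theorem 1.** *Let $B$ have rank at least $k$. Fix $\epsilon,\delta\in(0,1)$ and statistics $F_1,\dots,F_m$ that do not depend on $G$. If*

$$d\ \ge\ k+\frac{75}{\epsilon^2}\log\frac{17m}{\delta},$$

*then with probability at least $1-\delta$, for all $i$,*

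$$\Big|\sqrt{\tilde{\mathcal P}^kF_i}-\sqrt{\mathcal P^kF_i}\,\Big|\le\epsilon .$$

*In particular, $|\tilde{\mathcal P}^kF_i-\mathcal P^kF_i|\le\min\{2\epsilon,\ 2\epsilon\sqrt{\mathcal P^kF_i}+\epsilon^2\}$.*

For the law of a single sample, we can control all events together.

**Theorem 2.** *Let $B$ have rank at least $k$, and let $d=k+p$ with $p\ge8$. Then*

$$\|\mathcal Q^k-\mathcal P^k\|_1\le\frac{\sqrt{8\min\{k,p\}}}{p}.$$

For example, consider threads of length $T$ through $n$ documents. By Theorem 1, one projection to $k+O(\log(2n/\delta)/\epsilon^2)$ dimensions preserves the probability that each document, and each pair of documents, appears in the selected threads. Bound (1) asks for $O(k^2(T\log n+\log(1/\delta))/\epsilon^2)$ dimensions, and the cost of the message-passing sampler is quadratic in the dimension.

To prove the theorems, we first study the two laws in (7). We then treat the diagonal and off-diagonal terms of (3) separately.

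### 5.1 One column at a time

In this subsection $g\in\mathbb R^d$ is standard Gaussian under $\mathbb E$, and $Z=a+g^\top Mg$ with $a>0$ and $0\ne M\succeq0$. Since $1/Z=\int_0^\infty e^{-tZ}dt$, the Gaussian measure multiplied by $1/Z$ equals

$$\int_0^\infty\omega_t\,\mathcal N(0,\Sigma_t)\,dt,\qquad \Sigma_t=(I+2tM)^{-1},\quad \omega_t=e^{-ta}(\det\Sigma_t)^{1/2}.\tag{8}$$

**Lemma 1.** *Let $\hat{\mathbb E}$ denote expectation after reweighting by $1/Z$. Then $\hat{\mathbb E}h(g)\le\mathbb Eh(g)$ for every convex $h\ge0$. Moreover, $\Delta=I-\hat{\mathbb E}gg^\top$ satisfies*

$$\Delta=2\hat{\mathbb E}\frac{Mgg^\top}{Z}\succeq0,\qquad \operatorname{tr}\Delta\le2,\qquad \|\Delta\|\le\frac{\|M\|}{\operatorname{tr}M}\operatorname{tr}\Delta .$$

*Proof.* We have $\Sigma_t\preceq I$, so a standard Gaussian is an $\mathcal N(0,\Sigma_t)$ vector plus independent centered noise. With (8), this gives the first claim and $\Delta\succeq0$. The formula for $\Delta$ is Gaussian integration by parts, and $g^\top Mg\le Z$ gives the trace bound.

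Finally, $\Delta$ is an average of the matrices $I-\Sigma_t$. Each is obtained from $M$ by the function $x\mapsto2tx/(1+2tx)$, which is increasing, concave, and zero at $0$. Thus $\operatorname{tr}(I-\Sigma_t)\ge\|I-\Sigma_t\|\operatorname{tr}M/\|M\|$, and averaging gives the last claim. □

The second law in (7) also has a numerator. The next lemma shows that, for the moments we need, it is still dominated by the Gaussian. It matters that no constant is lost, because we will apply the lemma $k$ times.

**Lemma 2.** *Let $\Pi,\Pi'$ be projectors with $\Pi\Pi'=\Pi$, $\operatorname{rank}\Pi\ge6$, and $\operatorname{rank}\Pi'=\nu$. Let $\check{\mathbb E}$ denote expectation after reweighting by $|\Pi g|^2/Z$. Then $\check{\mathbb E}|g|^2\le d+2$. Moreover, for $b\in\mathbb R$, $v\in\ker\Pi'$, and integers $0\le l<\nu/2$,*

$$\check{\mathbb E}\left(\frac{b+v^\top g}{|\Pi'g|}\right)^{2l}\le\ \mathbb E\left(\frac{b+v^\top g}{|\Pi'g|}\right)^{2l}.$$

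*Proof.* We first show that, for all integers $i\ge1$,

$$\check{\mathbb E}(v^\top g)^{2i}\le\mathbb E(v^\top g)^{2i}.\tag{9}$$

Assume $|v|=1$, and put $\sigma_t=v^\top\Sigma_tv\in(0,1]$, $\tau_t=\operatorname{tr}(\Pi\Sigma_t)$, and $h_t=1-\sigma_t^i$. Regressing $\Pi g$ on $v^\top g$ gives

$$\mathbb E_{\mathcal N(0,\Sigma_t)}\big[(v^\top g)^{2i}|\Pi g|^2\big]=(2i-1)!!\ \sigma_t^i\left(\tau_t+2i\,\frac{|\Pi\Sigma_tv|^2}{\sigma_t}\right).$$

Since $\Pi v=0$ and $\Sigma_t^2\preceq\Sigma_t$, we have $|\Pi\Sigma_tv|^2\le|\Sigma_tv|^2-\sigma_t^2\le\sigma_t(1-\sigma_t)$. Also $i\sigma_t^i(1-\sigma_t)\le h_t$. The display is therefore at most $(2i-1)!!\,(\tau_t-h_t(\tau_t-2))$. By (8), the normalizing constant of $\check{\mathbb E}$ is $\int\omega_t\tau_t\,dt$, so (9) will follow from

$$\int_0^\infty\omega_th_t(\tau_t-2)\,dt\ge0.\tag{10}$$

The function $t\mapsto\sigma_t$ is positive and convex, so $h_t$ is concave. As $h_0=0$, this gives $th_t'\le h_t$. We also have

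$$t\omega_t'\le-\tfrac12\omega_t\operatorname{tr}(I-\Sigma_t),\qquad \tau_t\ge6-\operatorname{tr}(I-\Sigma_t).$$

Consequently

$$(t\omega_th_t)'\le\omega_th_t\left(2-\tfrac12\operatorname{tr}(I-\Sigma_t)\right)\le\tfrac12\omega_th_t(\tau_t-2).$$

The function $t\omega_th_t$ vanishes at $0$ and at $\infty$, so integrating proves (10), and hence (9).

Now let $\check{\mathbb E}_l$ denote expectation after reweighting the Gaussian by $|\Pi g|^2|\Pi'g|^{-2l}/Z$. This weight is integrable because $2l<\nu$. For $l\ge1$, the factor $|\Pi'g|^{-2l}$ is a positive mixture of the factors $e^{-s|\Pi'g|^2}$, $s>0$. Each of these rescales the Gaussian on the range of $\Pi'$. Undoing the rescaling leaves $v^\top g$ unchanged, multiplies $|\Pi g|^2$ by a constant, and replaces $M$ by another positive semidefinite matrix. Thus (9) holds for $\check{\mathbb E}_l$ as well. This law is invariant under $g\mapsto-g$, so

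$$\check{\mathbb E}_l(b+v^\top g)^{2l}\le\mathbb E(b+v^\top g)^{2l},\qquad \check{\mathbb E}_l|g-\Pi'g|^2\le d-\nu.\tag{11}$$

Next, substitute $g\mapsto sg$ in the integral that normalizes $\check{\mathbb E}_l$, and differentiate at $s=1$. This yields

$$\check{\mathbb E}_l|g|^2=d+2-2l-2\check{\mathbb E}_l\frac{g^\top Mg}{Z}.$$

For $l=0$ we obtain $\check{\mathbb E}|g|^2\le d+2$. For $l\ge1$, together with (11), we obtain

$$\frac{\check{\mathbb E}|\Pi'g|^{2-2l}}{\check{\mathbb E}|\Pi'g|^{-2l}}=\check{\mathbb E}_l|\Pi'g|^2\ge\nu-2l.$$

By induction, $\check{\mathbb E}|\Pi'g|^{-2l}\le\prod_{i=1}^l(\nu-2i)^{-1}=\mathbb E|\Pi'g|^{-2l}$. Multiply this by the first inequality in (11). Since $v^\top g$ and $\Pi'g$ are independent under $\mathbb E$, the result is the claimed bound. □

### 5.2 Diagonal terms

We use the following consequence of Anari et al. (2019). Write $S+j$ for $S\cup\{j\}$.

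**Lemma 3.** *For all real functions $h$ on $k$-subsets and $\bar h$ on $(k+1)$-subsets of $[D]$,*

$$\operatorname{Var}_\mu h\le\sum_S\mu_S\sum_{j\notin S}\big(h(S)-\bar h(S+j)\big)^2 .$$

*Proof.* Consider a strongly log-concave distribution on sets of size $s$. The down-up walk deletes a uniformly random element and then adds an element with probability proportional to the weight of the resulting set. Theorem 1.1 of Anari et al. (2019) states that this walk has spectral gap at least $1/s$. Every $s$-DPP is strongly log-concave (their Section 1.3).

The complement of $S\sim\mu$ is a $(D-k)$-DPP with kernel $\Lambda^{-1}$. The Dirichlet form of its walk is $\mathbb E\operatorname{Var}(h(S)\mid S+j)$, where $j$ is uniform outside $S$. This is at most $\mathbb E(h(S)-\bar h(S+j))^2$. Multiplying by $D-k$ gives the claim. □

For $j\notin S$, define

$$y_j=\frac{|\Pi_Sg_j|^2}{p}=\frac{\det(G_{S+j}^\top G_{S+j})}{p\,\det(G_S^\top G_S)}.$$

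Before reweighting, each $y_j$ has mean one. The next lemma bounds the total effect of reweighting on these means, however large $D$ is.

**Lemma 4.** *Fix $S$ and $t=(t_j)_{j\notin S}$ with $|t_j|\le\frac12$. Let $\mathbb E_{S,t}$ be $\mathbb E_S$ further reweighted by $\exp(-\frac p2\sum_jt_jy_j)$. Then*

$$(1+t_j)\,\mathbb E_{S,t}\,y_j=1-\frac{2\theta_j}{p},\qquad\text{where}\quad 0\le\theta_j\le1,\quad \sum_{j\notin S}\theta_j\le\min\{k,p\}.\tag{12}$$

*Consequently,*

$$\log\mathbb E_S\exp\Big(-\frac p2\sum_{j\notin S}t_j(y_j-1)\Big)\le\frac p2|t|^2+2\sqrt p\,|t|.\tag{13}$$

*Proof.* Condition on all columns but $g_j$. Write $g_j=Cg$ with $C=I-\Pi_S+(1+t_j)^{-1/2}\Pi_S$. By (7), $g$ has the law of Lemma 1 with matrix $CMC$. The conditional mean of $(1+t_j)py_j=|\Pi_Sg|^2$ is $p-\operatorname{tr}(\Pi_S\Delta)$. Thus the identity in (12) holds with

$$\theta_j=\tfrac12\mathbb E_{S,t}\operatorname{tr}(\Pi_S\Delta)\in[0,1].\tag{14}$$

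The matrices $C$ and $\Pi_S$ commute, so the formula for $\Delta$ gives $\theta_j=\mathbb E_{S,t}[g_j^\top\Pi_SMg_j/Z]$. Here $Mg_j=\frac12\nabla_{g_j}Z=\lambda_j\nabla e_k(A)g_j$. Since $\Pi_Sg_j=0$ for $j\in S$,

$$\sum_{j\notin S}\theta_j=\mathbb E_{S,t}\,\frac{\operatorname{tr}(\Pi_S\nabla e_k(A)A)}{e_k(A)}.$$

By (5) and $\operatorname{rank}\Pi_S=p$, this is at most $\min\{k,p\}$.

For (13), let $K(s)$ be its left side with $t$ replaced by $st$, for $0\le s\le1$. Applying (12) at $st$, and using $\sum_j\theta_j^2\le p$, we get

$$K'(s)=\sum_{j\notin S}\frac{pst_j^2/2+\theta_jt_j}{1+st_j}\le ps|t|^2+2\sqrt p\,|t|.$$

Integrate from $K(0)=0$. □

**Lemma 5.** *Let $\mathcal E$ be an event determined by $G$, with probability $\eta>0$. Put $f(S)=\mathbb E[\rho_{SS}\mid\mathcal E]/\mu_S$. Then*

$$\sum_S\mu_S\big(\sqrt{f(S)}-1\big)^2\le\frac{32\,(\log(1/\eta)+2)}{p}.$$

*Proof.* The quantity

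$$\bar f(S+j)=f(S)\,\mathbb E_S[y_j\mid\mathcal E]=\frac{e_k(\Lambda)}{p}\,\mathbb E\left[\frac{\det(G_{S+j}^\top G_{S+j})}{Z}\ \Big|\ \mathcal E\right]\tag{15}$$

depends only on the set $S+j$. Fix $S$ and put

$$\alpha_j=\mathbb E_S[y_j\mid\mathcal E]-1,\qquad \beta_S=\sum_{j\notin S}\min\{\alpha_j^2,|\alpha_j|\},\qquad \ell_S=-\log\Pr\nolimits_S(\mathcal E).$$

By Jensen's inequality, $\mathbb E_S[X\mid\mathcal E]\le\ell_S+\log\mathbb E_Se^X$. Take $X$ to be the exponent in (13), with $t_j=-\frac14\operatorname{sign}(\alpha_j)\min\{|\alpha_j|,1\}$. Then $|t|^2\le\beta_S/16$, and so

$$\frac{p\beta_S}{8}\le\ell_S+\frac{p\beta_S}{32}+\frac{\sqrt{p\beta_S}}{2}\le\ell_S+\frac{p\beta_S}{16}+2.$$

Hence $\beta_S\le16(\ell_S+2)/p$.

For $\alpha\ge-1$ we have $(\sqrt{1+\alpha}-1)^2\le\min\{\alpha^2,|\alpha|\}$. Lemma 3, applied to the square roots of $f$ and $\bar f$, therefore gives

$$\operatorname{Var}_\mu\sqrt f\le\sum_S\mu_Sf(S)\beta_S\le\frac{16}{p}\Big(2+\sum_S\mu_Sf(S)\ell_S\Big).$$

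The numbers $\mu_Sf(S)=w_Se^{-\ell_S}/\eta$ sum to one. By Jensen's inequality, the last sum is at most $\log\sum_Sw_S/\eta=\log(1/\eta)$. Finally, $\mathbb E_\mu f=1$, so

$$\mathbb E_\mu(\sqrt f-1)^2=2(1-\mathbb E_\mu\sqrt f)\le2\big(1-(\mathbb E_\mu\sqrt f)^2\big)=2\operatorname{Var}_\mu\sqrt f.\qquad\square$$

### 5.3 Off-diagonal terms

Define $\xi_{SS'}=\det(G_S^\top G_{S'})/\det(G_S^\top G_S)$. Then $\xi_{SS}=1$ and

$$\rho_{SS'}=\rho_{SS}\sqrt{\lambda_{S'}/\lambda_S}\ \xi_{SS'}.\tag{16}$$

**Lemma 6.** *Let $p\ge5$, and let $r\le p$ be a positive even integer. For every $S$ and every real vector $x=(x_{S'})$,*

$$\mathbb E_S\Big(\sum_{S'}x_{S'}\xi_{SS'}\Big)^r\le|x|^r.$$

*Proof.* Relabel so that $S=[k]$, absorbing signs into $x$. Let $o_1,\dots,o_k$ be the Gram–Schmidt basis of $g_1,\dots,g_k$, and let $R$ be the $k\times D$ matrix $R_{ij}=o_i^\top g_j$. It vanishes below the diagonal, and its $j$th column depends only on $g_1,\dots,g_j$. The sum in the lemma equals

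$$\Psi(R)=\frac{\sum_{S'}x_{S'}\det R_{S'}}{R_{11}\cdots R_{kk}}.$$

Let $R'$ be built in the same way from an independent standard Gaussian $d\times D$ matrix. By Bartlett's decomposition, its entries are independent, with $R'_{jj}\sim\chi_{d-j+1}$ and $R'_{ij}\sim\mathcal N(0,1)$ for $i<j$.

*Step 1: replacing $R$ by $R'$.* Let $R^{(j)}$ take its first $j$ columns from $R$ and the others from $R'$. We claim that, for $1\le j\le D$,

$$\mathbb E_S\Psi(R^{(j)})^r\le\mathbb E_S\Psi(R^{(j-1)})^r.\tag{17}$$

Condition on all columns of $G$ except $g_j$. If $g_j$ were standard Gaussian, column $j$ of $R$ would have the conditional law of column $j$ of $R'$. So it suffices to show that removing the weight (7) does not decrease the conditional expectation.

If $j>k$, then $\Psi(R^{(j)})$ is affine in $g_j$. Its $r$th power is convex, and Lemma 1 applies.

If $j\le k$, set $\Pi=\Pi_{S\setminus\{j\}}$ and $\Pi'=\Pi_{[j-1]}$. These satisfy $\Pi\Pi'=\Pi$, and their ranks are $p+1\ge6$ and $d-j+1>r$. Row $j$ of $R^{(j)}$ is $(0,\dots,0,|\Pi'g_j|,\zeta)$, where $\zeta$ consists of independent Gaussian entries of $R'$. Expanding each determinant along this row gives

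$$\Psi(R^{(j)})=b_0+\frac{b+v^\top g_j}{|\Pi'g_j|}.$$

Here $b_0$ depends on neither $g_j$ nor $\zeta$. The pair $(b,v)$ is linear in $\zeta$ and does not depend on $g_j$, and $v\in\operatorname{span}(o_1,\dots,o_{j-1})=\ker\Pi'$. Averaging over $\zeta\mapsto-\zeta$ turns the $r$th power into

$$\sum_{l=0}^{r/2}\binom r{2l}b_0^{\,r-2l}\left(\frac{b+v^\top g_j}{|\Pi'g_j|}\right)^{2l}.$$

All coefficients are nonnegative, so Lemma 2 applies term by term. This proves (17), and hence $\mathbb E_S\Psi(R)^r\le\mathbb E\Psi(R')^r$.

*Step 2: the Gaussian moment.* Since $r\le p$, it remains to show that $\mathbb E|\Psi(R')|^p\le|x|^p$. Let $W$ be a standard Gaussian $k\times D$ matrix. Its Gram–Schmidt matrix is distributed like $R'$, except that the diagonal entries are $\chi_{k-j+1}$. Their product is $|\det W_S|$, so reweighting by $|\det W_S|^p$ turns them into $\chi_{d-j+1}$. Therefore

$$\mathbb E|\Psi(R')|^p=\frac{\mathbb E\,\big|\sum_{S'}x_{S'}\det W_{S'}\big|^p}{\prod_{j=1}^k\mathbb E\chi_j^p}.\tag{18}$$

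View $x$ as an alternating $k$-form on $\mathbb R^D$. The sum in (18) is obtained by contracting $x$ successively with the $k$ rows of $W$.

For a unit $j$-form $z$, the contraction $\iota_gz$ satisfies $|\iota_gz|\le|g|$, and $|\iota_gz|^2$ sums to $j$ as $g$ runs over the coordinate vectors. Thus $|\iota_gz|^2=g^\top\Gamma g$ with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=j$. Such a matrix is a convex combination of projectors of rank $j$. Since $p\ge2$, Jensen's inequality gives $\mathbb E|\iota_gz|^p\le\mathbb E\chi_j^p$ for standard Gaussian $g$.

Applying this conditionally for $j=k,\dots,1$ bounds the numerator of (18) by $|x|^p\prod_j\mathbb E\chi_j^p$. □

### 5.4 Proofs of the theorems

*Proof (of Theorem 1).* The hypothesis implies $p\ge8$. Fix one statistic $F$. Using (3), write $\tilde{\mathcal P}^kF=X_0+X_1$, where $X_0=\sum_S\Phi_{SS}\rho_{SS}$ and $X_1$ collects the off-diagonal terms.

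Let $\mathcal E$ be the event $\sqrt{X_0}\ge\sqrt{\mathcal P^kF}+2\epsilon/3$, and suppose it has probability $\eta>0$. With $f$ as in Lemma 5, we have $\mathbb E[X_0\mid\mathcal E]=\sum_S\Phi_{SS}\mu_Sf(S)$. The triangle inequality in the Euclidean norm with weights $\Phi_{SS}\mu_S\le\mu_S$ gives

$$\frac{2\epsilon}{3}\le\Big|\sqrt{\mathbb E[X_0\mid\mathcal E]}-\sqrt{\mathcal P^kF}\Big|\le\sqrt{\frac{32(\log(1/\eta)+2)}{p}}.$$

So $\eta\le e^{2-p\epsilon^2/72}$. The same argument applies to the lower deviation, and therefore

$$\Pr\Big(\big|\sqrt{X_0}-\sqrt{\mathcal P^kF}\big|\ge2\epsilon/3\Big)\le2e^2e^{-p\epsilon^2/72}.\tag{19}$$

For $X_1$, fix a total order on the $k$-sets such that $S'\prec S$ implies $\lambda_{S'}\le\lambda_S$. By (16) and the symmetry of $\Phi$ and $\rho$,

$$X_1=2\sum_S\rho_{SS}\sum_{S'\prec S}\Phi_{SS'}\sqrt{\lambda_{S'}/\lambda_S}\ \xi_{SS'}.$$

The squared coefficients of the inner sum add up to at most $(\Phi^2)_{SS}\le\Phi_{SS}$. We can therefore write the inner sum as $\sqrt{\Phi_{SS}}\,\psi_S$. Here $\psi_S$ is a linear combination of the $\xi_{SS'}$, $S'\ne S$, whose coefficient vector is deterministic and has norm at most one.

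Put $\psi=(\sum_S\rho_{SS}\psi_S^2)^{1/2}$. Cauchy–Schwarz gives $|X_1|\le2\sqrt{X_0}\,\psi$, and so

$$\Big|\sqrt{\tilde{\mathcal P}^kF}-\sqrt{X_0}\Big|\le2\psi.\tag{20}$$

Let $r\in\{p-1,p\}$ be even, let $t=\epsilon/6$, and define

$$h(z)=\tfrac12\big[(1+t\sqrt z)^r+(1-t\sqrt z)^r\big].$$

This is a polynomial in $z$ with nonnegative coefficients, so it is increasing and convex for $z\ge0$. By Jensen's inequality, and Lemma 6 applied to $1\pm t\psi_S$,

$$\mathbb Eh(\psi^2)\le\sum_Sw_S\,\mathbb E_Sh(\psi_S^2)\le(1+t^2)^{r/2}.$$

Since $h(t^2)\ge\frac12(1+t^2)^r$ and $\log(1+t^2)\ge\epsilon^2/37$, Markov's inequality gives

$$\Pr(\psi\ge\epsilon/6)\le2(1+t^2)^{-r/2}\le2e^{-(p-1)\epsilon^2/74}.\tag{21}$$

By (19)–(21), the claimed bound fails for $F$ with probability at most

$$(2e^2+2e^{1/74})\,e^{-p\epsilon^2/74}\le17e^{-p\epsilon^2/75}\le\delta/m.$$

A union bound over $F_1,\dots,F_m$ completes the proof. □

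*Proof (of Theorem 2).* If $S\ne S'$, negating a column indexed by $S\setminus S'$ negates the bounded variable $\rho_{SS'}$. Hence $\mathbb E\rho_{SS'}=0$, and (2) gives $\mathcal Q^k(Y)=\sum_Sc_{YS}^2w_S$. With $f(S)=w_S/\mu_S$,

$$\|\mathcal Q^k-\mathcal P^k\|_1\le\sum_S|w_S-\mu_S|\le\sqrt{\operatorname{Var}_\mu f}.$$

Take $\mathcal E$ to be the whole space in (15), and write $\theta_j(S)$ for the numbers in (12) at $t=0$. Then

$$\bar f(S+j)=f(S)\big(1-2\theta_j(S)/p\big).\tag{22}$$

Since $\sum_j\theta_j(S)^2\le\min\{k,p\}$, Lemma 3 gives

$$\operatorname{Var}_\mu f\le\frac{4\min\{k,p\}}{p^2}\,\mathbb E_\mu f^2=\frac{4\min\{k,p\}}{p^2}\,(1+\operatorname{Var}_\mu f).$$

The coefficient is at most $\frac12$ for $p\ge8$, so $\operatorname{Var}_\mu f\le8\min\{k,p\}/p^2$. □

## 6 Lower bounds

The examples in this section use orthogonal features, so they already arise for threads of length one.

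**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge1$ and Gaussian projections to $d=k+p$ dimensions.*

*(a) For $p\ge0$ and $0<\epsilon\le1/8$, there are a matrix $B$ and a statistic $F$ with*

$$\Pr\big(|\tilde{\mathcal P}^kF-\mathcal P^kF|>\epsilon\big)\ge c\,e^{-6(p+1)\epsilon^2}.$$

*(b) For $p\ge8$, there is a matrix $B$ with $\|\mathcal Q^k-\mathcal P^k\|_1\ge c\sqrt{\min\{k,p\}}/p$.*

By part (a), failure probability $\delta$ requires $d\ge k-1+\log(c/\delta)/(6\epsilon^2)$.

*Proof.* We first show that an example for $(k,p)$ yields one for $(k+1,p)$. Add an item orthogonal to all others, and let its length tend to infinity. In the limit, both models always select it. The other $k$ items follow the old true model and the old projected model, respectively. In the latter, $G$ is replaced by its projection orthogonal to the new item's column, which is again a Gaussian matrix with $k+p$ rows. Convergence is almost sure, so any number of such items can be added with an arbitrarily small loss in either bound.

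*(a)* It suffices to take $k=1$ and two orthonormal items. Let $F$ indicate the first item, and put $\nu=p+1$. Then $\mathcal P^1F=\frac12$ and $\tilde{\mathcal P}^1F\sim\mathrm{Beta}(\nu/2,\nu/2)$. For $0\le s\le\frac14$, the density at $\frac12+s$ is at least

$$c'\sqrt\nu\,(1-4s^2)^{\nu/2}\ge c'\sqrt\nu\,e^{-3\nu s^2},$$

with $c'>0$ absolute. Integrating over $\epsilon<s<\epsilon+1/(8\sqrt\nu)$ proves (a).

*(b)* Replacing $k$ by $\min\{k,\lfloor p/2\rfloor\}$, it suffices to prove a lower bound of order $\sqrt k/p$ when $k\le p/2$. Take $B=\Lambda^{1/2}$ with $k$ *heavy* items, for which $\lambda_j=1$, and $L\ge31k$ *light* items, for which $\lambda_j=k/L$. Then $\mathcal P^k=\mu$ and $\mathcal Q^k=w$.

For a light item $j\notin S$, symmetry and (12) give $\theta_j(S)\le k/(L-k)\le1/30$.

For a heavy item $j\notin S$, condition on the other columns and use (6). Put

$$M_0=\frac{M}{e_{k-1}(A_j)},\qquad z=g_j^\top M_0g_j,\qquad b=\frac{e_k(A_j)}{e_{k-1}(A_j)}\le\frac{\operatorname{tr}A_j}{k}.$$

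By (4), $0\preceq M_0\preceq I$ and $\operatorname{tr}M_0=p+1$. Lemma 1 then gives

$$p-1\le\hat{\mathbb E}z\le p+1,\qquad \hat{\mathbb E}z^2\le(p+1)(p+3),\qquad \|\Delta\|\le\frac{\operatorname{tr}\Delta}{p+1}.$$

Using $k\le p/2$ and then Cauchy–Schwarz,

$$\operatorname{tr}(\Pi_S\Delta)\ge\operatorname{tr}\Delta-k\|\Delta\|\ge\frac{\operatorname{tr}\Delta}{2}=\hat{\mathbb E}\frac{z}{z+b}\ge\frac{(\hat{\mathbb E}z)^2}{\hat{\mathbb E}[z(z+b)]}\ge\frac{(p-1)^2}{(p+1)(p+3+b)}.$$

By Lemmas 1 and 2, $\mathbb E_S|g_i|^2\le d+2$ for every $i$. Since $\operatorname{tr}\Lambda=2k$, we get $\mathbb E_Sb\le2(d+2)\le3p+4$. Now (14) and Jensen's inequality give

$$\theta_j(S)\ge\frac{(p-1)^2}{2(p+1)(4p+7)}\ge\frac1{15}.$$

By symmetry, $f(S)=w_S/\mu_S$ depends only on the number $J$ of heavy items in $S$. Call it $f_J$. For $0\le J<k$, take a $(k+1)$-set with $J+1$ heavy items. Apply (22) to it twice, removing first a heavy item and then a light one. This gives

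$$\log f_{J+1}-\log f_J\le-\frac2p\Big(\frac1{15}-\frac1{30}\Big)=-\frac1{15p}.$$

Since $\mathbb E_\mu f=1$, the piecewise linear interpolation of $\log f_J$ vanishes at some $x_0\in[0,k]$. Thus $|\log f_J|\ge|J-x_0|/(15p)$. The right side is at most one, and $|e^u-1|\ge\frac12\min\{1,|u|\}$ for real $u$. Therefore

$$\|\mathcal Q^k-\mathcal P^k\|_1=\mathbb E_\mu|f_J-1|\ge\frac{1}{30p}\min_x\mathbb E_\mu|J-x|.\tag{23}$$

As $L\to\infty$, the law of $J$ converges to a law $\pi$ on $\{0,\dots,k\}$ with

$$\frac{\pi_{j+1}}{\pi_j}=\frac{(k-j)^2}{k(j+1)}.$$

This ratio is decreasing and crosses one at $j=\frac{3-\sqrt5}{2}k+O(1)$. For large $k$, it equals $1+O(k^{-1/2})$ within distance $\sqrt k$ of that point. The probabilities in this window are therefore all within a constant factor of the largest one, so $\max_j\pi_j=O(k^{-1/2})$.

Hence $\min_x\mathbb E_\pi|J-x|\ge c''\sqrt k$ for large $k$. After decreasing $c''>0$, the same holds for the finitely many remaining $k$, since $\pi$ is not a point mass. Taking $L$ large in (23) proves (b). □

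### 6.1 Analysis

We close by comparing our guarantees with (1).

- **Dimension.** In (1), the factor $\epsilon^{-2}$ is multiplied by $k^2\log N$. In Theorems 1 and 2, an excess $d-k$ independent of $k$, $N$, and the kernel suffices.

- **Order of quantifiers.** Theorem 1 does not cover statistics chosen after seeing $G$, and Theorem 2 averages over $G$. Some restriction of this kind is necessary. Take $B=I$ and let $N\to\infty$. By the law of large numbers for U-statistics, $\|\tilde{\mathcal P}^k-\mathcal P^k\|_1\to\mathbb E|X-1|$, where $X=\prod_{\nu=p+1}^{d}\chi^2_\nu/\nu$ with independent factors. For fixed $p$ and $k\to\infty$,
$$\mathbb E\sqrt X=\prod_{\nu=p+1}^d\Big(1-\frac1{4\nu}+O(\nu^{-2})\Big)\to0 .$$
As $\mathbb EX=1$, it follows that $\mathbb E|X-1|\to2$. The two models are then almost singular, yet the tail bound of Theorem 1 holds unchanged for every fixed event.

- **Rare events.** Because Theorem 1 compares square roots, a fixed event of probability $\alpha>0$ is preserved to relative error $\gamma\le1$ with $p=O(\log(2/\delta)/(\alpha\gamma^2))$.

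## 7 Conclusion

A Gaussian projection with $O(\log(2/\delta)/\epsilon^2)$ dimensions beyond $k$ preserves any fixed $[0,1]$-valued statistic of a $k$-DPP within $\epsilon$, with probability $1-\delta$. For small $\epsilon$ and $\delta$, this order cannot be improved. With $p\ge8$ extra dimensions, the averaged sampling law has worst-case $L_1$ error of order $\sqrt{\min\{k,p\}}/p$. Our proofs rely on Gaussian columns, and we do not know whether sparse or otherwise fast projections admit the same additive bounds.
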